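# Online Learning with Singular Models: The Exponent of the Bayes Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decision problems with finitely many actions in which payoffs and observations depend nonlinearly on a parameter drawn from a fixed prior. The model may be singular: the parameter need not be identifiable and the Fisher information may degenerate, as happens in neural networks, latent variable models and partially observable Markov decision processes. We determine the optimal Bayes regret of such problems up to logarithmic factors. For analytic models, and for semialgebraic models with finite or Gaussian feedback, it grows like $T^\alpha$ with a *rational* exponent $\alpha$. For semialgebraic models with rational coefficients, $\alpha$ is computable from the description of the problem. Every rational number in $[0,1]$ occurs, and when payoffs are observed the possible exponents are exactly the rationals in $[0,1/2)$. A single algorithm attains the optimal exponent in all these problems without knowing the horizon.

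## 1 Introduction

In Bayesian online learning an unknown parameter is drawn from a prior, after which a learner repeatedly selects an action, earns a payoff and receives feedback. The smallest achievable expected regret over $T$ rounds, denoted by $B_T$, is the price of not knowing the parameter.

The worst case of this problem is well understood. Finite and linear partial monitoring games have minimax regret exponents $0$, $1/2$, $2/3$ or $1$ [1, 2], and information-theoretic arguments give upper bounds that hold uniformly over priors [3, 4]. Much less is known for a *fixed* prior. Lai [5] showed that $B_T$ is of order $\log^2T$ for unstructured bandits with a regular prior. Chernoff's analysis of sequential testing [6] gives the order $T^{1/3}$ when one must pay for the observations used to choose between two actions. More recent work provides finite-time logarithmic upper bounds for multi-armed and linear bandits [7] and exact results for high-dimensional Gaussian bandits [8]. As pointed out in [7], matching upper and lower bounds are largely missing in the Bayesian setting.

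Many models used in machine learning are *singular*: different parameters produce the same data, and the Fisher information degenerates along complicated sets. For passive prediction, Watanabe [9] proved that Bayesian learning in an analytic singular model is governed by a rational number, the learning coefficient. This theory has been applied to posteriors over policies in reinforcement learning [10], but it does not give the cost of exploration.

In this paper we ask how $B_T$ grows in singular models. One cannot answer this by averaging the asymptotic instance-dependent bound of Graves and Lai [11] over the prior. Its constant need not be integrable, because the regret can be dominated by parameters that approach a singularity as $T$ grows. Moreover, a Bayesian learner may ignore a confusing alternative if its prior mass is small. We know of no earlier result showing even that $\log(1+B_T)/\log T$ converges for a general class of nonlinear models.

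Section 2 describes the setting. In Section 3 we bound $B_T$ from below by the value of a decision problem with a single decision, and then by an explicit integral. In Section 4 we give an algorithm that matches both bounds up to logarithmic factors. Section 5 contains the main result: up to such factors, $B_T$ is a rational power of $T$. There we also determine which exponents occur and compute several of them. For example, selecting the best of $N$ crowd workers without ground truth has exponent $1$ for $N=2$, $1/2$ for $N=3$ and $1/3$ for $N\ge4$. Section 6 lists the remaining questions. The appendix contains all proofs.

## 2 Problem Formulation

A *game* consists of a bounded set $\Theta\subset\mathbb R^d$, a prior $\pi$ on $\Theta$ with density $p$, and $K$ actions. Action $a\in[K]=\{1,\dots,K\}$ has a payoff $f_a(\theta)$ and an observation law $P^a_\theta$.

The learner knows the game but not the parameter $\theta\sim\pi$. In round $t$ it selects $A_t$ using its past observations and private randomness, earns $f_{A_t}(\theta)$, and observes a fresh sample from $P^{A_t}_\theta$. The payoff need not be observed. With the gaps $\Delta_a=\max_bf_b-f_a$, the *optimal Bayes regret* is
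$$
B_T=\inf\ \mathbb E\sum_{t=1}^T\Delta_{A_t}(\theta),
$$
where the infimum is over all policies, including those that know $T$.

Let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance and let $\|\cdot\|$ be the maximum norm. We make three assumptions.

**(A1)** The density $p$ and the payoffs $f_a$ are bounded.

**(A2)** There are bounded measurable maps $m_a:\Theta\to\mathbb R^k$ and a constant $\kappa\ge1$ such that, for all $a,\theta,\theta'$,
$$
\kappa^{-1}\|m_a(\theta)-m_a(\theta')\|\le h(P^a_\theta,P^a_{\theta'})\le\kappa\|m_a(\theta)-m_a(\theta')\|.
$$

**(A3)** The set $\Theta$ and the functions $p,f_a,m_a$ are tame.

Here *tame* means globally subanalytic. That is, the set or the graph is defined by a first-order formula over $\mathbb R$ that uses polynomials and real-analytic functions restricted to compact cubes. If polynomials suffice, it is *semialgebraic*. The maps $m_a$ need not be injective, of full rank, or even continuous.

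The following kinds of feedback satisfy (A2) with tame $m_a$.

**Finite feedback:** $P^a_\theta$ is a distribution on a finite set whose probabilities are tame in $\theta$. Take $m_a$ to be the vector of their square roots. This covers finite partial monitoring. It also covers episodic learning in finite MDPs and POMDPs with finitely many reward values and arbitrary parameter sharing, where an action is a deterministic policy and an observation is a trajectory.

**Gaussian feedback:** $P^a_\theta=\mathcal N(m_a(\theta),I)$ with $m_a$ bounded and tame. This covers finite-armed bandits, with or without side observations, whose means are given by a low-rank factorization or by a ReLU, sigmoid or softmax network with bounded weights.

**Analytic feedback:** The observations may lie in any space, provided that the model is analytic in the following sense.

**Proposition 1.** *Let $\Theta$ be compact. Let $s_a$ map a neighborhood of $\Theta$ into a Hilbert space $\mathcal H$, with $\theta\mapsto\langle s_a(\theta),e\rangle$ real analytic for every $e\in\mathcal H$. If $h(P^a_\theta,P^a_{\theta'})$ is within constant factors of $\|s_a(\theta)-s_a(\theta')\|_{\mathcal H}$, then (A2) holds with analytic maps $m_a$.*

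One may take $s_a(\theta)$ to be the square root of the density. For an analytic regression network with bounded random inputs and Gaussian noise, one may take the regression function, viewed as an element of $L^2$. Reducing a model to finitely many generators of an ideal is a familiar step in singular learning theory [9, 12]. We need it uniformly over pairs of parameters.

### 2.1 Notation

We generate the observations in advance. Given $\theta$, each action has its own independent sequence of samples, and its $s$th play reveals the $s$th sample. Probability and expectation given $\theta$ are written $\mathbb P_\theta$ and $\mathbb E_\theta$.

The number $D\ge1$ bounds all $\Delta_a$ and $\|m_a\|$. Constants $c,C>0$ may depend on the game but not on $T$, and $\asymp$ denotes equality up to such constants. Throughout, $T\ge2$.

## 3 Lower Bounds

Assign each action a budget of plays. Any policy must eventually exhaust one of the budgets, and it has only limited data when it decides which one. We first express this as a bound that holds for every game, and then as an integral.

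### 3.1 A General Lower Bound

For a vector $n$ of $K$ positive integers, let $X_n$ consist of the first $n_a-1$ samples of every action $a$. Consider a learner who sees $X_n$, names one action $J$, and pays $n_J\Delta_J(\theta)$. The smallest expected payment is
$$
V(n)=\mathbb E\Big[\min_a\,n_a\,\mathbb E[\Delta_a(\theta)\mid X_n]\Big].
$$
Randomizing the choice of $J$ does not reduce it. Define
$$
\mathcal N_T=\Big\{n:\sum_a(n_a-1)\le T-1\Big\},\qquad V_T=\max_{n\in\mathcal N_T}V(n).
$$

**Theorem 2.** *For any prior, bounded payoffs and observation laws, $B_T\ge V_T$.*

### 3.2 A Geometric Lower Bound

Roughly speaking, $n_a$ samples locate $m_a(\theta)$ to within $n_a^{-1/2}$. For a real vector $n\in[1,\infty)^K$ and $z=(z_1,\dots,z_K)\in\mathbb R^{kK}$, define the *cell*
$$
\Theta_n(z)=\{\theta\in\Theta:\ \|m_a(\theta)-z_a\|\le n_a^{-1/2}\text{ for all }a\}.
$$
Let $w_n=\prod_a(\sqrt{n_a}/2)^k$. The points $z$ whose cell contains a given $\theta$ form a box of volume $1/w_n$. Hence, for every measurable $F\ge0$,
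$$
w_n\int\!\!\int_{\Theta_n(z)}F\,d\pi\,dz=\int F\,d\pi. \tag{1}
$$
The geometric counterpart of $V$ is
$$
W(n)=w_n\int\min_a\Big\{n_a\int_{\Theta_n(z)}\Delta_a\,d\pi\Big\}\,dz,\qquad W_T=\sup_{n\in[1,T]^K}W(n). \tag{2}
$$

**Theorem 3.** *Under (A1) and (A2), $B_T\ge V_T\ge W_T/(128K^3\kappa^2)$.*

The proof compares the law of the first exhausted budget across the parameters of a cell. Finite-time lower bounds that compare the distribution of play counts across nearby environments were developed for Gaussian side observations in [13]. In (2) the competing environments are weighted by their prior mass, so a rare alternative contributes little.

## 4 An Algorithm

Algorithm 1 repeatedly doubles the budget that is cheapest to double under the current posterior. It has no tuning parameters and does not use the horizon. Related balancing rules appear in algorithms for priced information [14] and in model selection for bandits [15].

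> **Algorithm 1**
>
> 1. Set $n=(1,\dots,1)$.
> 2. Repeat:
>    - Let $J_n$ minimize $n_a\,\mathbb E[\Delta_a(\theta)\mid X_n]$ over $a$, with ties broken by index.
>    - Play $a=J_n$ for the next $n_a$ rounds.
>    - Replace $n_a$ by $2n_a$.

At the start of every iteration, action $a$ has been played exactly $n_a-1$ times, so $X_n$ is available.

**Theorem 4.** *For any prior, bounded payoffs and observation laws, the Bayes regret of Algorithm 1 after $T$ rounds is at most $(1+\log_2T)^K\,V_T$.*

Together with Theorem 2, this reduces the sequential problem to problems with non-adaptive data and a single decision. The geometric bound is also tight.

**Theorem 5.** *Under (A1) and (A2), $V_T\le C(1+W_T)\log T$. Consequently,*
$$
c\,W_T\le B_T\le C(1+W_T)\log^{K+1}T, \tag{3}
$$
*and Algorithm 1 attains the upper bound.*

## 5 The Regret Exponent

### 5.1 Rationality and Computability

It remains to understand (2). Integrals of tame functions are not tame in general, although they are sums of products of tame functions and their logarithms [16, 17]. That larger class is not closed under minima, and (2) has a minimum between two integrals. We avoid this difficulty by replacing each one-dimensional integral with the area of the largest rectangle under the graph.

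**Lemma 6.** *Let $g\ge0$ be a bounded tame function on $\mathcal X\times\mathbb R^q$, with $g(x,y)=0$ whenever $\|y\|>M$. There are a tame function $g^\flat\ge0$ on $\mathcal X$ and a constant $C$ such that, for all $x\in\mathcal X$ and $\epsilon\in(0,1/3]$,*
$$
g^\flat(x)\le\int g(x,y)\,dy\le C\big(g^\flat(x)+\epsilon\big)\log^q(1/\epsilon).
$$
*A formula defining $g^\flat$ can be written mechanically from one defining $g$, without new constants or analytic functions.*

Applying the lemma to both integrals in (2) gives our main result.

**Theorem 7.** *Under (A1)–(A3) there is a rational number $\alpha\in[0,1]$ such that, for all $T\ge2$,*
$$
c\,T^\alpha\le1+B_T\le C\,T^\alpha(\log T)^{d+kK+K+1}.
$$
*Algorithm 1 attains the upper bound. If $\Theta$, $f_a$, $m_a$ and a positive multiple of $p$ are semialgebraic and given by formulas with rational coefficients, then $\alpha$ can be computed exactly from these formulas.*

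We call $\alpha$ the *regret exponent* of the game.

**Remark 8.** Multiplying $p$ by a function bounded away from zero and infinity changes the Bayes regret of every policy by at most a constant factor. Thus the bounds on $B_T$ hold for every continuous positive prior density on a compact tame $\Theta$, and all such priors have the same exponent.

### 5.2 Comparison to Regular Models

The exponent has a closed form when all information passes through one scalar function of the parameter.

**Proposition 9.** *Assume (A1)–(A3) with $k=1$, and let $u:\Theta\to[-1,1]$ be measurable. Suppose that:*

1. *For every $a$, either $m_a=\operatorname{sgn}(u)|u|^{r_a}$ with $r_a\ge1$, or $m_a=0$, in which case we set $r_a=\infty$.*
2. *Some action is optimal throughout $\{u>0\}$, and some action is optimal throughout $\{u<0\}$.*
3. *For every $a$ there is $\lambda_a>0$ with $\int_{\{|u|\le\epsilon\}}\Delta_a\,d\pi\asymp\epsilon^{\lambda_a}$ for $\epsilon\in(0,1]$.*

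*Then*
$$
\alpha=\sup_{s>0}\ \min_a\big\{\min(1,2r_as)-\lambda_as\big\}. \tag{4}
$$

The numbers $\lambda_a$ are volume exponents of the same kind as Watanabe's learning coefficient, with the prior weighted by a gap.

For instance, let $u$ be uniform on $[-1,1]$ and let two actions have payoffs $\pm u$. With Gaussian bandit feedback, $(r_a,\lambda_a)=(1,2)$ and $\alpha=0$, in agreement with [5]. Now suppose that these two actions reveal nothing, while a third observes $u$ at a constant cost. The pairs are then $(\infty,2)$ and $(1,1)$, and $\alpha=1/3$, in agreement with [6].

Singular models have many more exponents. Say that *payoffs are observed* if $|f_a(\theta)-f_a(\theta')|\le C\,h(P^a_\theta,P^a_{\theta'})$ for all $a,\theta,\theta'$. This holds for Gaussian bandits. It also holds whenever the payoff is the mean of a bounded function of the observation, as in episodic reinforcement learning.

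**Corollary 10.** *The exponents of games satisfying (A1)–(A3) are exactly the rationals in $[0,1]$. For games with observed payoffs they are exactly the rationals in $[0,1/2)$. In both cases every value occurs in a two-action game with polynomial payoffs, Gaussian feedback with polynomial means, and a uniform prior on a box.*

In particular, the usual $\sqrt T$ bound is loose by a polynomial factor for each fixed tame bandit problem, yet no smaller exponent is valid for all of them.

Thompson sampling is known to overlook informative suboptimal actions [18]. In singular bandits this can cost almost the whole available range of exponents, even with a fixed uniform prior.

**Corollary 11.** *Let $j\ge3$ be odd and let $\theta$ be uniform on $[-1,1]$. The unit-variance Gaussian bandit with means $\theta^j$, $-\theta^j$ and $\theta-2$ has $\alpha=1/(j+2)$. The Bayes regret of Thompson sampling in this bandit is $\Omega(T^{1/2-1/(2j)})$.*

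### 5.3 A Latent Variable Example

Consider the one-coin version of the crowdsourcing model of [19]. There are $N\ge2$ workers, whose skills $\theta$ are uniform on $[0,1/2]^N$. Each round has a hidden label, uniform on $\{\pm1\}$. Worker $i$ reports it correctly with probability $(1+\theta_i)/2$, independently of the others.

Action $i\in[N]$ uses worker $i$ and has payoff $(1+\theta_i)/2$. It gives no information, since a single report is a fair coin. Action $0$ is an audit, which has payoff $0$ and reveals all the reports but not the label.

**Proposition 12.** *This game has exponent $1$ if $N=2$, $1/2$ if $N=3$, and $1/3$ if $N\ge4$.*

Two workers can be compared only through their agreement with a third, so the model is singular where all other skills vanish. With three workers, the neighborhood of this set dominates the regret. With four or more, its prior mass is too small to do so.

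## 6 Conclusions and Open Problems

We characterized the optimal Bayes regret of games with finitely many actions up to logarithmic factors. For tame models, singular or not, it has a rational exponent, which one algorithm always attains. We also determined the set of possible exponents.

Several questions remain. Our bounds do not identify the power of $\log T$, so they do not distinguish bounded from polylogarithmic regret when $\alpha=0$. The constants depend on the game, and the procedure for computing $\alpha$ uses quantifier elimination, for which we claim no efficiency. Finally, Theorem 4 uses the fact that there are only polylogarithmically many budget vectors. We do not know whether rationality persists for analytic models with a continuum of actions, or with continuous contexts revealed before acting.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Fix an action and drop its index. For $e\in\mathcal H$ let $F_e(\theta,\theta')=\langle s(\theta)-s(\theta'),e\rangle$, and fix $\omega\in\Theta^2$.

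The ring of germs of real-analytic functions at $\omega$ is Noetherian. Hence the ideal generated by the germs of all the $F_e$ is generated by finitely many of them, say $F_{e_1},\dots,F_{e_j}$. For each positive integer $l$, define
$$
E_l=\Big\{e\in\mathcal H:\ |F_e|\le l\max_i|F_{e_i}|\text{ at all points of }\Theta^2\text{ within distance }1/l\text{ of }\omega\Big\}.
$$
Each germ $F_e$ is a combination of the generators with analytic coefficients, so the sets $E_l$ cover $\mathcal H$. They are closed, convex and symmetric. By Baire's theorem one of them has an interior point, and so it contains a closed ball of some radius $\rho>0$ around the origin. Taking the supremum over this ball gives
$$
\|s(\theta)-s(\theta')\|_{\mathcal H}\le\frac l\rho\max_i|F_{e_i}(\theta,\theta')|
$$
in a neighborhood of $\omega$ in $\Theta^2$.

Cover $\Theta^2$ by finitely many such neighborhoods, collect all the vectors $e_i$ involved, and set $m(\theta)=(\langle s(\theta),e_i\rangle)_i$. Then $\|s(\theta)-s(\theta')\|_{\mathcal H}\le C\|m(\theta)-m(\theta')\|$ on $\Theta^2$. The reverse comparison follows from the Cauchy–Schwarz inequality. Padding with zeros gives a common dimension $k$ for all actions. ∎

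## B Proofs for Section 3

### B.1 Proof of Theorem 2

Fix a policy and $n\in\mathcal N_T$. Let $\tau$ be the first round in which some action $a$ is selected for the $n_a$th time, and let $J=A_\tau$. By the pigeonhole principle, $\tau\le1+\sum_a(n_a-1)\le T$.

Before round $\tau$ the policy has seen at most $n_a-1$ samples of each action $a$. Thus $J$ is a function of $X_n$ and the policy's private randomness. Since gaps are nonnegative, the realized regret is at least $n_J\Delta_J(\theta)$, whose expectation is at least $V(n)$. ∎

### B.2 Proof of Theorem 3

We use two standard facts: $h^2$ is subadditive over product measures, and $|\sqrt{P(E)}-\sqrt{Q(E)}|\le\sqrt2\,h(P,Q)$ for every event $E$.

Fix $n\in[1,T]^K$. Let $\gamma=1/(32K^2\kappa^2)$ and $b_a=\lceil\gamma n_a\rceil$. Since $\sum_a(b_a-1)<\gamma KT\le T$, we have $b\in\mathcal N_T$. Let $J$ be the rule attaining $V(b)$ and put $R(\theta)=\mathbb E_\theta[b_J\Delta_J(\theta)]$, so that $V(b)=\int R\,d\pi$.

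Consider a nonempty cell $\Theta_n(z)$ and fix a point $\theta'$ in it. Some action $j$ satisfies $\mathbb P_{\theta'}(J=j)\ge1/K$. Every $\theta$ in the cell has $\|m_a(\theta)-m_a(\theta')\|\le2n_a^{-1/2}$ for all $a$. The squared Hellinger distance between the laws of $X_b$ under $\theta$ and $\theta'$ is therefore at most
$$
\sum_a(b_a-1)\frac{4\kappa^2}{n_a}\le4\gamma K\kappa^2=\frac1{8K}.
$$
It follows that
$$
\sqrt{\mathbb P_\theta(J=j)}\ge\frac1{\sqrt K}-\frac1{2\sqrt K}=\frac1{2\sqrt K}.
$$
Hence $R(\theta)\ge\gamma n_j\Delta_j(\theta)/(4K)$ throughout the cell, and
$$
\int_{\Theta_n(z)}R\,d\pi\ge\frac\gamma{4K}\min_a\Big\{n_a\int_{\Theta_n(z)}\Delta_a\,d\pi\Big\}.
$$
This also holds for empty cells. Multiplying by $w_n$, integrating over $z$ and using (1) gives $V(b)\ge W(n)/(128K^3\kappa^2)$. Take the supremum over $n$ and apply Theorem 2. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

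Let $\mathcal D_T$ be the set of $n\in\mathcal N_T$ whose coordinates are powers of two. Each coordinate is at most $T$, so $|\mathcal D_T|\le(1+\log_2T)^K$.

An iteration with vector $n$ starts after $\sum_a(n_a-1)$ rounds. Thus every iteration that starts within the horizon has $n\in\mathcal D_T$, and no vector is used twice.

Because the samples are generated in advance, $J_n$ is defined for every $n$, whether or not the algorithm reaches $n$. On every outcome,
$$
\sum_{t=1}^T\Delta_{A_t}(\theta)\le\sum_{n\in\mathcal D_T}n_{J_n}\Delta_{J_n}(\theta).
$$
The term indexed by $n$ has expectation $V(n)\le V_T$. ∎

### C.2 Proof of Theorem 5

We first record a standard bound for maximum likelihood on a net. Let
$$
\eta=\frac1{4\kappa T^2},\qquad M=\lceil2D/\eta\rceil^k,\qquad L=\lceil16\kappa^2\log(MT)\rceil.
$$
Note that $L\le C\log T$.

**Lemma 13.** *Let $\nu$ be a positive integer with $L\nu\le T$. From $L\nu$ samples of action $a$ one can compute $\hat m_a$ such that, for every $\theta$,*
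$$
\mathbb P_\theta\big(\|\hat m_a-m_a(\theta)\|>\tfrac12\nu^{-1/2}\big)\le2/T.
$$

*Proof.* Partition $[-D,D]^k$ into $M$ cubes of side at most $\eta$. For each cube that meets $m_a(\Theta)$, choose one parameter mapped into it. Call the resulting set $\Lambda$. Let $\hat\theta$ maximize the likelihood over $\Lambda$, and set $\hat m_a=m_a(\hat\theta)$.

Given $\theta$, choose $\theta^\circ\in\Lambda$ with $\|m_a(\theta)-m_a(\theta^\circ)\|\le\eta\le\frac14\nu^{-1/2}$. The laws of the samples under $\theta$ and $\theta^\circ$ are within total variation distance $\sqrt{2T}\kappa\eta\le1/T$.

Under $\theta^\circ$, apply Markov's inequality to the square root of the likelihood ratio. This shows that a given $\theta'\in\Lambda$ has likelihood at least that of $\theta^\circ$ with probability at most
$$
\big(1-h^2(P^a_{\theta^\circ},P^a_{\theta'})\big)^{L\nu}.
$$
If $\|m_a(\theta')-m_a(\theta^\circ)\|>\frac14\nu^{-1/2}$, this is at most $e^{-L/(16\kappa^2)}\le1/(MT)$. A union bound over $\Lambda$ and the triangle inequality finish the proof. ∎

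Now fix $n\in\mathcal N_T$. If some $n_a\le L$, always naming that action shows that $V(n)\le LD$.

Otherwise let $\nu_a=\lfloor(n_a-1)/L\rfloor$. Then $\nu\in[1,T]^K$ and
$$
L\nu_a\le n_a-1,\qquad n_a\le2L\nu_a.
$$
Let $\phi(z)$ be the smallest index attaining the minimum in the definition of $W(\nu)$.

We define a randomized rule based on $X_n$. Compute each $\hat m_a$ from $L\nu_a$ samples by Lemma 13. Draw $Z_a$ uniformly from the cube of half-width $\frac12\nu_a^{-1/2}$ around $\hat m_a$, independently over $a$, and name $J=\phi(Z)$.

Let $E$ be the event that $\|\hat m_a-m_a(\theta)\|\le\frac12\nu_a^{-1/2}$ for all $a$. Its complement has probability at most $2K/T$. On $E$, the conditional density of $Z$ given $\theta$ and $X_n$ is at most $2^{kK}w_\nu\mathbb I\{\theta\in\Theta_\nu(z)\}$. Therefore
$$
\mathbb E[\nu_J\Delta_J(\theta)\mathbb I_E]\le2^{kK}w_\nu\int\nu_{\phi(z)}\int_{\Theta_\nu(z)}\Delta_{\phi(z)}\,d\pi\,dz=2^{kK}W(\nu).
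$$
Since $n_J\Delta_J\le TD$ always holds,
$$
V(n)\le2^{kK+1}L\,W_T+2KD.
$$
This proves the first claim. Inequality (3) now follows from Theorems 3 and 4. ∎

## D Proofs for Section 5

We use the following properties of globally subanalytic sets [20, 21].

**(T1)** Anything defined from tame sets and functions by a first-order formula is tame. This includes finite minima, and finite-valued suprema over tame families.

**(T2)** For every tame $S\subset\mathbb R^j\times\mathbb R$ there is $N_0$ such that each fiber $\{y:(x,y)\in S\}$ is a union of at most $N_0$ points and open intervals.

**(T3)** If $v:[1,\infty)\to(0,\infty)$ is tame, then $v(T)/T^\alpha$ converges to a finite positive limit for some rational $\alpha$.

### D.1 Proof of Lemma 6

Let $H\ge1$ bound $g$. For $q=1$ define
$$
g^\flat(x)=\sup\{t(y_2-y_1):\ t\ge0,\ y_1<y_2,\ g(x,y)\ge t\text{ for all }y\in(y_1,y_2)\}.
$$
Clearly $0\le g^\flat(x)\le\int g(x,y)\,dy$, and $g^\flat$ is tame by (T1).

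By (T2), the set $\{y:g(x,y)\ge t\}$ is a union of at most $N_0$ points and open intervals, where $N_0$ does not depend on $(x,t)$. For $t>0$, each of these intervals has length at most $g^\flat(x)/t$. The set therefore has measure at most $\min\{2M,N_0g^\flat(x)/t\}$. Integrating over $t\in(0,H]$ and splitting the integral at $\epsilon$ gives
$$
\int g(x,y)\,dy\le2M\epsilon+N_0g^\flat(x)\log(H/\epsilon)\le C\big(g^\flat(x)+\epsilon\big)\log(1/\epsilon).
$$

For $q>1$, apply this construction to the last coordinate of $y$, treating the other coordinates $y'$ as part of $x$. The result $g_1(x,y')$ is bounded and tame, and it vanishes when $\|y'\|>M$. Integrating the one-dimensional inequalities over $y'\in[-M,M]^{q-1}$ yields
$$
\int g_1\,dy'\le\int g\,dy\le C\Big(\int g_1\,dy'+\epsilon\Big)\log(1/\epsilon).
$$
Apply the induction hypothesis to $g_1$ and set $g^\flat=g_1^\flat$. Since $\log(1/\epsilon)\ge1$, the claimed bound follows. Every step is an explicit first-order definition. ∎

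### D.2 Proof of Theorem 7

Let $G_a(n,z)=\int_{\Theta_n(z)}\Delta_a\,d\pi$. The integrand $\mathbb I\{\theta\in\Theta_n(z)\}\Delta_a(\theta)p(\theta)$ is a bounded tame function of $(n,z,\theta)$, and it vanishes for $\theta$ outside the bounded set $\Theta$. Write $\ell=\log(1/\epsilon)$. Lemma 6 gives tame functions $G_a^\flat$ with
$$
0\le G_a^\flat\le G_a\le C(G_a^\flat+\epsilon)\ell^d. \tag{5}
$$

Let $\bar n=\max_an_a$ and define
$$
g(n,z)=\min_a\frac{n_a}{\bar n}\,G_a^\flat(n,z).
$$
This function is tame and bounded by $D$. Like every $G_a$, it vanishes when $\|z\|>D+1$. By (5),
$$
\bar n\,g(n,z)\le\min_an_aG_a(n,z)\le C\bar n\big(g(n,z)+\epsilon\big)\ell^d.
$$
Integrate over $\|z\|\le D+1$ and apply Lemma 6 to $g$. This gives
$$
\bar nw_n\,g^\flat(n)\le W(n)\le C\bar nw_n\big(g^\flat(n)+\epsilon\big)\ell^{d+kK}.
$$

For real $T\ge1$ define
$$
v(T)=1+\sup_{n\in[1,T]^K}\bar nw_n\,g^\flat(n).
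$$
By (1) we have $W(n)\le D\bar n$, so $1\le v(T)\le1+DT$. The function $v$ is tame by (T1). Take $\epsilon=T^{-1-kK}$, so that $\bar nw_n\epsilon\le1$ on $[1,T]^K$. For $T\ge2$ we obtain
$$
v(T)\le1+W_T\le C\,v(T)\log^{d+kK}T. \tag{6}
$$
By (T3) and the bounds on $v$, there is a rational $\alpha\in[0,1]$ with $v(T)\asymp T^\alpha$ on $[1,\infty)$. Combining (6) with (3) proves both regret bounds.

For the last claim, note that multiplying $p$ by a positive constant multiplies $v-1$ by the same constant, which leaves $\alpha$ unchanged. We may therefore run the construction with the given multiple of $p$. It produces a semialgebraic formula with rational coefficients for $v$. For integers $0\le i\le j$ with $j\ge1$, the sentence
$$
\exists c,C>0\ \ \forall T\ge1:\quad c\,T^i\le v(T)^j\le C\,T^i
$$
holds exactly when $\alpha=i/j$. Such sentences are decidable by Tarski's theorem [22]. Testing the pairs $(i,j)$ in turn terminates and returns $\alpha$. ∎

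### D.3 Proof of Proposition 9

For $n\in[1,T]^K$, let $\epsilon(n)=\min_an_a^{-1/(2r_a)}$, where an action with $r_a=\infty$ contributes $1$. We claim that
$$
W(n)\asymp\min_an_a\,\epsilon(n)^{\lambda_a}. \tag{7}
$$

For the upper bound, condition 2 shows that the integrand in (2) vanishes unless the cell meets both $\{u\le0\}$ and $\{u\ge0\}$. In that case $|z_a|\le n_a^{-1/2}$ for every $a$, and such $z$ form a set of volume at most $1/w_n$. On such a cell, $|m_a|\le2n_a^{-1/2}$ for all $a$, and hence $|u|\le\min\{1,2\epsilon(n)\}$. Condition 3 gives the upper bound in (7).

For the lower bound, suppose that $|z_a|\le\frac12n_a^{-1/2}$ for all $a$. Then the cell contains $\{|u|\le\epsilon(n)/2\}$. These $z$ form a set of volume $2^{-K}/w_n$, so condition 3 gives the lower bound.

For $\epsilon\in(0,1]$, let $n_a^\epsilon=\min(T,\epsilon^{-2r_a})$, with $n^\epsilon_a=T$ when $r_a=\infty$. Every $n\in[1,T]^K$ satisfies $n_a\le n_a^{\epsilon(n)}$, while $\epsilon(n^\epsilon)\ge\epsilon$. Thus (7) implies
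$$
W_T\asymp\sup_{0<\epsilon\le1}\ \min_an_a^\epsilon\,\epsilon^{\lambda_a}.
$$
Substituting $\epsilon=T^{-s}$ shows that $W_T\asymp T^\beta$, where $\beta\ge0$ is the right-hand side of (4). By (3), $\alpha=\beta$. ∎

### D.4 Proof of Corollary 10

**Observed payoffs force $\alpha<1/2$.** For a nonempty cell, let $a$ maximize $\sup_{\theta'\in\Theta_n(z)}f_a(\theta')$. Every $\theta$ in the cell satisfies
$$
\max_bf_b(\theta)\le\sup_{\theta'\in\Theta_n(z)}f_a(\theta')\le f_a(\theta)+C_1n_a^{-1/2}
$$
for a constant $C_1$. Let $\Delta_{\min}(\theta)$ be the smallest positive gap, or $\infty$ if there is none. The last display gives
$$
n_a\Delta_a(\theta)\le\min\{C_1\sqrt T,\ C_1^2/\Delta_{\min}(\theta)\}.
$$
By (1) and dominated convergence,
$$
\frac{W_T}{\sqrt T}\le\int\min\Big\{C_1,\frac{C_1^2}{\sqrt T\,\Delta_{\min}}\Big\}\,d\pi\longrightarrow0.
$$
Since $1+W_T\ge cT^\alpha$ by (6), we conclude that $\alpha<1/2$.

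**Every value occurs.** Take $\theta$ uniform on $[-1,1]$ and payoffs $\pm\theta$. Formula (4) gives $\alpha=0$ with bandit feedback and $\alpha=1$ with uninformative feedback.

For the other values, let $1\le i<2j$ be integers. On $[0,1]\times[-1,1]$, with $\theta=(x,y)$, take payoffs $\pm x^{i-1}y$. Let both actions observe $u=x^jy$ in standard Gaussian noise. Splitting the integral at $x=\epsilon^{1/j}$ gives
$$
\int_{\{|u|\le\epsilon\}}\Delta_a\,d\pi\asymp\int_0^1x^{i-1}\min(1,\epsilon x^{-j})^2\,dx\asymp\epsilon^{i/j}.
$$
Here $r_a=1$, and the supremum in (4) is attained at $s=1/2$. Thus $\alpha=1-i/(2j)$, which ranges over all rationals in $(0,1)$.

For observed payoffs, let $\theta=(x,y)\in[-1,1]^i\times[-1,1]$ and $\rho=\|x\|_2/\sqrt i$. Then $u=\rho^{2j}y$ is a polynomial in $\theta$. Consider the Gaussian bandit with means $\pm u$, for which we may take $m_1=m_2=u$. The density of $\rho$ is at most $C\rho^{i-1}$ and is proportional to $\rho^{i-1}$ near zero. Hence
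$$
\int_{\{|u|\le\epsilon\}}\Delta_a\,d\pi\asymp\mathbb E\big[\rho^{2j}\min(1,\epsilon\rho^{-2j})^2\big]\asymp\epsilon^{1+i/(2j)}.
$$
Formula (4) gives $\alpha=\frac12-\frac i{4j}$, which ranges over all rationals in $(0,1/2)$. ∎

### D.5 Proof of Corollary 11

Take $u=\theta$, $m_1=m_2=\theta^j$ and $m_3=\theta$. The first two arms have $(r_a,\lambda_a)=(j,j+1)$, and the third has $(1,1)$.

The minimum in (4) is at most $\min\{1-(j+1)s,\ s\}\le1/(j+2)$. Equality holds at $s=1/(j+2)$, because this point lies in $[1/(2j),1/2]$. Thus $\alpha=1/(j+2)$.

The third arm is optimal for no parameter, so Thompson sampling never plays it. Thompson sampling is therefore a policy for the game consisting of the first two arms. By (4), that game has exponent $1-(j+1)/(2j)=1/2-1/(2j)$, and the lower bound of Theorem 7 applies. ∎

### D.6 Proof of Proposition 12

An audit returns $y\in\{\pm1\}^N$ with probability
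$$
2^{-N}\sum_{I\subseteq[N],\ |I|\text{ even}}\ \prod_{i\in I}\theta_iy_i.
$$
These probabilities are at least $4^{-N}$, and they are an injective linear function of the products $\prod_{i\in I}\theta_i$. Hence (A2) holds with $m_0(\theta)=(\prod_{i\in I}\theta_i)_{|I|\text{ even}}$ and $m_i=0$ for $i\in[N]$. By (3) it suffices to estimate $W_T$.

**Lower bounds.** For $\delta,t\in(0,1/16]$ let
$$
S=\{\theta:\ \theta_1,\theta_2\in[\tfrac14,\tfrac12],\ \ \delta\le|\theta_1-\theta_2|\le2\delta,\ \ \theta_j\le t\text{ for all }j\ge3\}.
$$
Then $\pi(S)\asymp\delta t^{N-2}$. The map $\sigma$ that swaps $\theta_1$ and $\theta_2$ preserves $S$ and $\pi$. An even set $I$ that contains exactly one of the indices $1,2$ also contains an index $j\ge3$. Therefore $\|m_0(\theta)-m_0(\sigma\theta)\|\le2\delta t$ on $S$.

Take $n_i=T$ for $i\in[N]$ and any $n_0$ with $1\le n_0\le\min\{T,(2\delta t)^{-2}\}$. Define
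$$
S_z=\{\theta\in S:\ \theta\in\Theta_n(z)\text{ and }\sigma\theta\in\Theta_n(z)\}.
$$
For $\theta\in S$, the boxes of points $z$ associated with $\theta$ and $\sigma\theta$ overlap in at least a fraction $2^{-k}$ of their volume. Thus $w_n\int\pi(S_z)\,dz\ge2^{-k}\pi(S)$.

The set $S_z$ is $\sigma$-invariant. On $S$ we have $\Delta_0\ge1/2$, and $\Delta_i(\theta)+\Delta_i(\sigma\theta)\ge\delta/2$ for every worker $i$. Consequently,
$$
W(n)\ge c\,\delta t^{N-2}\min(n_0,T\delta).
$$
For large $T$, the following choices give the three lower bounds.

| $N$ | $\delta$ | $t$ | $n_0$ | Lower bound on $W_T$ |
|---|---|---|---|---|
| $2$ | $1/16$ | $T^{-1/2}$ | $T$ | $cT$ |
| $3$ | $1/16$ | $T^{-1/2}$ | $T$ | $cT^{1/2}$ |
| $\ge4$ | $T^{-1/3}$ | $1/16$ | $T^{2/3}$ | $cT^{1/3}$ |

**Upper bounds.** The case $N=2$ is immediate, so let $N\ge3$. Fix $n\in[1,T]^{N+1}$ and put $\eta=n_0^{-1/2}$. Write $\theta_{(1)}\ge\theta_{(2)}\ge\theta_{(3)}$ for the three largest skills, and let
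$$
A=\{\theta:\ (\theta_{(1)}-\theta_{(2)})\,\theta_{(3)}\le4\eta\}.
$$

Suppose that $\theta$ and $\theta'$ lie in one cell, that worker $i$ is best at $\theta$, and that worker $a\ne i$ is best at $\theta'$. Choose $j\notin\{i,a\}$ with $\theta_j\ge\theta_{(3)}$. Each product of two skills varies by at most $2\eta$ on the cell, so
$$
(\theta_i-\theta_a)\theta_j\le(\theta'_i-\theta'_a)\theta'_j+4\eta\le4\eta.
$$
Hence $\theta\in A$ and $\Delta_a(\theta)\le\min(1,2\eta/\theta_{(3)})$.

This gives two bounds on the integrand of (2). First, either one worker is best throughout the cell and the integrand is zero, or the cell is contained in $A$ and we can select the audit. Second, we can always select a worker who is best somewhere in the cell. By (1),
$$
W(n)\le\eta^{-2}\pi(A)\qquad\text{and}\qquad W(n)\le T\int_A\min(1,2\eta/\theta_{(3)})\,d\pi.
$$

The joint density of $(\theta_{(1)}-\theta_{(2)},\theta_{(3)})$ at $(x,t)$ is at most $Ct^{N-3}$. Since $\eta\ge T^{-1/2}$, the first bound gives
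$$
W(n)\le C\eta^{-2}\int_0^1t^{N-3}\min(1,\eta/t)\,dt\le C\eta^{-1}\log T\le C\sqrt T\log T.
$$
This settles the case $N=3$. For $N\ge4$, the second bound gives
$$
W(n)\le CT\int_0^1t^{N-3}\min(1,\eta/t)^2\,dt\le CT\eta^2\log T.
$$
As $\min(\eta^{-1},T\eta^2)\le T^{1/3}$, we obtain $W_T\le CT^{1/3}\log T$. ∎
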